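# HOW TO ROUND OFF A NORM BY PROXIMALLY AVERAGING ITS ROTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal average of rotated copies of a norm on $\mathbb R^d$. Fix $N\ge3$. After the norm is multiplied by a suitable scalar, the equally weighted proximal average of $N$ independent random rotations is Euclidean up to the factor $\frac{N+2\sqrt{N-1}}{N-2\sqrt{N-1}}+o(1)$, with probability tending to one as $d\to\infty$, uniformly over all norms. For such random averages the constant is best possible, whichever scalar is used. Three well-chosen rotations of the rescaled norm give an absolute bound in every dimension. Two do not, however they are chosen.

The upper bound comes from an inequality for nonnegative convex functions vanishing at the origin. We show that this inequality is asymptotically attained by all closed convex cones whose normalized statistical dimension stays away from $0$ and $1$.

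**Key words.** convex cone, distortion, Fenchel conjugate, global Dvoretzky theorem, Kesten bound, proximal average, random rotation, renorming, statistical dimension

**AMS subject classifications.** 46B03, 46B06, 52A22, 52A41, 60B20, 90C25

## 1. Introduction.

A familiar way to make an object round is to average it over several rotations. For a norm on $\mathbb R^d$, roundness is measured by the *distortion*, the ratio of its largest to its smallest value on the Euclidean unit sphere. Consider the function
$$f(x)=\tfrac12\|x\|_\infty^2$$
associated with the norm of the cube, and orthogonal matrices $U_1,\dots,U_N$. The arithmetic average $\frac1N\sum_i f\circ U_i$ is at least $1/(2N)$ somewhere on the sphere, while its mean there is of order $(\ln d)/d$. Bounded distortion therefore requires $N$ to grow almost linearly with $d$.

Convex analysis offers another average. Bauschke, Lucet, and Trienis showed that the *proximal average* turns two norms into a norm [4, Theorem 6.5], and that the proximal midpoint of a norm and its dual is exactly Euclidean [4, Proposition 4.8]. Can rotated copies of the norm itself take the place of the dual? If so, how many are needed?

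Up to an absolute constant in the distortion, the answer is three. The proximal average does not commute with multiplication by scalars, so we allow the norm to be rescaled first. No other change of variables is made. For $N\ge3$, set
$$\kappa_N:=\frac{N+2\sqrt{N-1}}{N-2\sqrt{N-1}},$$
so that $\kappa_3=17+12\sqrt2<34$ and $\kappa_N=1+4/\sqrt N+O(1/N)$. We prove the following.

(i) Fix $N\ge3$ and $\varepsilon>0$. For every suitably rescaled norm, the equally weighted proximal average of $N$ independent random rotations has distortion at most $\kappa_N+\varepsilon$, except with probability exponentially small in $d$ (Theorem 4.3). Three well-chosen rotations give an absolute bound in all dimensions (Corollary 4.4).

(ii) For these random averages, $\kappa_N$ cannot be lowered, even if the scalar is selected after the rotations have been drawn (Theorem 5.4).

(iii) For some norms, every proximal average of two rotated copies has distortion at least $c\sqrt{\ln d}$, whatever the rotations, the weights, and the common scalar (Theorem 6.1).

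For arithmetic averages of norms, the number of rotations needed was determined by Bourgain, Lindenstrauss, and Milman [6] and by Milman and Schechtman [16]. It is of the order of the squared ratio between the maximum and the mean of the norm on the sphere. The closest relative of (i) is Milman's global quotient-of-subspace theorem [15, 2]. There the unit ball is first put into a special linear position and intersected with a rotated copy. The convex hull of the result and a rotated copy of it then has bounded distortion. Related bounds for intersections of rotated bodies appear in [10, 21]. These theorems involve unspecified constants, and to our knowledge the proximal average has not been considered in this setting.

The number $2\sqrt{N-1}$ is Kesten's spectral radius of the $N$-regular tree [13], and it is known to govern sums of independent random *linear* projectors [7]. Our results show that nonlinear proximal mappings obey the same bound and that projectors onto cones attain it.

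Sections 2 and 3 collect the tools from convex analysis and probability. Section 4 contains the upper bounds, Section 5 treats cones and sharpness, and Section 6 deals with two rotations. Section 7 gives examples. Two longer proofs are postponed to the Appendices.

## 2. Convex Analysis: Basic Set Up.

Throughout, $X=\mathbb R^d$ with $d\ge2$, with Euclidean norm $\|\cdot\|$, unit sphere $S$, and energy $q:=\frac12\|\cdot\|^2$. A *rotation* is any orthogonal matrix. We write $\mathcal F$ for the convex, lower semicontinuous, and proper functions on $X$, and $f^*$ for the Fenchel conjugate. The indicator function of a closed convex set $K$ and the projector onto it are $\iota_K$ and $P_K$. The class
$$\mathcal F_0:=\{f\in\mathcal F\mid f(0)=0\text{ and }f\ge0\}$$
is closed under conjugation.

We call $f\in\mathcal F_0$ *homogeneous* if $f(tx)=t^2f(x)$ for all $t>0$. Indicator functions of nonempty closed convex cones are homogeneous, and so is the function $\frac12|||\cdot|||^2$ *associated with* a norm $|||\cdot|||$. The *distortion* of a homogeneous function is
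$$D(f):=\inf\big\{\sqrt{b/a}\ \big|\ 0<a\le b\text{ and }aq\le f\le bq\big\},$$
where $\inf\varnothing=+\infty$. For norms this agrees with Section 1. Note that $D(f^*)=D(f)$.

**FACT 2.1** (Moreau [17]). *Let $f\in\mathcal F$. Then $(f+q)^*$ is differentiable with firmly nonexpansive gradient, and $(f+q)^*+(f^*+q)^*=q$. If $K$ is a nonempty closed convex cone with polar cone $K^\ominus$, then $2(\iota_K+q)^*=\|P_K\cdot\|^2$, and $P_Kx=k$ if and only if $k\in K$, $x-k\in K^\ominus$, and $\langle k,x-k\rangle=0$.*

**FACT 2.2** (proximal average [3, 4]). *Let $f_1,\dots,f_N\in\mathcal F$, and let $\lambda_1,\dots,\lambda_N\ge0$ have sum $1$. The proximal average*
$$g:=\Big(\sum_i\lambda_i(f_i+q)^*\Big)^*-q$$
*belongs to $\mathcal F$. It satisfies $(g+q)^*=\sum_i\lambda_i(f_i+q)^*$ and $g\le\sum_i\lambda_if_i$, and $g^*$ is the proximal average of $f_1^*,\dots,f_N^*$ with the same weights.*

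It follows that the proximal average preserves membership in $\mathcal F_0$, homogeneity, and association with a norm. When all weights equal $1/N$, we denote it by $\mathcal P(f_1,\dots,f_N)$.

For $f\in\mathcal F_0$, the functions $(f+q)^*$ and $(f^*+q)^*$ are nonnegative with sum $q$. This permits the following definition.

**DEFINITION 2.3** (angle). *Let $f\in\mathcal F_0$. The angle $\alpha_f\colon S\to[0,\pi/2]$ is given by*
$$\sin^2\alpha_f(x)=2(f+q)^*(x).$$
*Let $\delta_f$ be the mean of $\sin^2\alpha_f$ over $S$, and set $r_f:=\arcsin\sqrt{\delta_f}$. We call $f$ balanced if $\delta_f=\frac12$.*

If $f=\iota_K$ for a cone $K$, then $d\,\delta_f$ is the *statistical dimension* of $K$ [1]. If $g$ is the proximal average of $f_1\circ U_1,\dots,f_N\circ U_N$, where each $f_i\in\mathcal F_0$ and each $U_i$ is a rotation, then
$$(\forall x\in S)\quad\sin^2\alpha_g(x)=\sum_i\lambda_i\sin^2\alpha_{f_i}(U_ix).\tag{2.1}$$

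The next estimate is the reason why our bounds do not depend on the function.

**PROPOSITION 2.4.** *Let $f\in\mathcal F_0$. Then $\alpha_f$ is $1$-Lipschitz for the geodesic distance on $S$.*

*Proof.* Set $u:=(f+q)^*$, fix $x\in S$, and set $p:=2u(x)$. Since $u\ge0$ has a nonexpansive gradient,
$$0\le u(x-\nabla u(x))\le u(x)-\tfrac12\|\nabla u(x)\|^2.$$
Thus $\|\nabla u(x)\|^2\le p$. The same argument for $q-u=(f^*+q)^*$ gives $\|x-\nabla u(x)\|^2\le1-p$. Hence
$$\|\nabla u(x)-px\|^2=(1-p)\|\nabla u(x)\|^2+p\|\nabla u(x)-x\|^2-p(1-p)\le p(1-p).$$
Along a unit-speed geodesic we therefore have $|p'|\le2\sqrt{p(1-p)}$. So the derivative of $\arcsin\sqrt p$ has modulus at most $1$ wherever $0<p<1$, and the result follows by continuity. $\square$

**PROPOSITION 2.5.** *Let $f$ be homogeneous and let $a>0$. Then $f\ge aq$ if and only if $\cot^2\alpha_f\ge a$ on $S$, and $f\le aq$ if and only if $\cot^2\alpha_f\le a$ on $S$. Consequently,*
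$$D(f)=\frac{\tan(\max\alpha_f)}{\tan(\min\alpha_f)},\tag{2.2}$$
*read as $+\infty$ if $\alpha_f$ takes the value $0$ or $\pi/2$. If $f$ is associated with a norm, then $sf$ is balanced for some $s>0$.*

*Proof.* By conjugation, $f\ge aq$ is equivalent to $(f+q)^*\le q/(1+a)$. By homogeneity, this means $\sin^2\alpha_f\le1/(1+a)$ on $S$. The reverse inequality is treated in the same way, and (2.2) follows.

The function $s\mapsto\delta_{sf}$ is convex, hence continuous, on $]0,+\infty[$. If $f$ lies between two positive multiples of $q$, its limits at $0$ and $+\infty$ are $1$ and $0$. $\square$

## 3. Probability: Random Rotations.

A *random rotation* is distributed according to the Haar measure of the orthogonal group. Random unit vectors and random subspaces are uniformly distributed. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-cd}$. Here $C,c>0$ may depend on the fixed parameters, such as $N$, $m$, and $\varepsilon$, but not on $d$ or on the functions and sets involved. When proving such a statement, we may assume that $d$ is large.

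**FACT 3.1** (concentration; see [2]). *Fix $m\in\mathbb N$ and $\varepsilon>0$. Let $E$ and $F$ be independent random subspaces of dimensions at most $m$, and let $\psi\colon S\to\mathbb R$ be $1$-Lipschitz. Then w.o.p. the following hold.*

(i) *On all of $S\cap E$, the function $\psi$ is within $\varepsilon$ of its mean over $S$.*

(ii) *$|\langle x,y\rangle|\le\varepsilon$ for all $x\in S\cap E$ and $y\in S\cap F$.*

The *mean width* of a nonempty compact set $A\subseteq S$ is $w(A):=\mathbb E\max_{a\in A}\langle\theta,a\rangle\in[0,1]$, where $\theta$ is a random unit vector.

**LEMMA 3.2.** *Fix $N$ and $\varepsilon>0$. Let $A_1,\dots,A_N$ be nonempty compact subsets of $S$ with $\sum_i(1-w(A_i)^2)\ge1+\varepsilon$, and let $U_1,\dots,U_N$ be independent random rotations. Then w.o.p. no $x\in S$ satisfies $U_ix\in A_i$ for all $i$.*

*Proof.* See Appendix A. $\square$

When $N=2$ and one set is a great subsphere, this is a form of Gordon's escape theorem [12]. For convex cones, see [1] and [14, Theorem 3.5]. The sets that we need are not convex, which is why we include a proof.

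## 4. Proximal Average of Random Rotations.

In this section and the next, $N\ge2$ is fixed and, unless stated otherwise, $U_1,\dots,U_N$ are independent random rotations. Set
$$\mathcal R_Nf:=\mathcal P(f\circ U_1,\dots,f\circ U_N)\quad\text{and}\quad\tau_N:=\arcsin(1/\sqrt N).$$

**THEOREM 4.1** (angle inequality). *Let $f_1,\dots,f_N\in\mathcal F_0$ and let $\varepsilon>0$. Then w.o.p.*
$$(\forall x\in S)\quad\sum_{i=1}^N\sin^2\big(\alpha_{f_i}(U_ix)-r_{f_i}\big)\le1+\varepsilon.\tag{4.1}$$

*Proof.* Write $\alpha_i:=\alpha_{f_i}$ and $r_i:=r_{f_i}$, set $\eta:=\varepsilon/(10N)$, and let $\theta$ be a random unit vector. By Proposition 2.4 and Fact 3.1.(i), $\alpha_i(\theta)$ concentrates at its mean. Since $\mathbb E\sin^2\alpha_i(\theta)=\sin^2r_i$, the difference between this mean and $r_i$ tends to $0$ as $d\to\infty$, uniformly in $f_i$. Thus $|\alpha_i(\theta)-r_i|\le\eta$ w.o.p.

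For $t\in[0,\pi/2]$, set $A_i(t):=\{x\in S\mid|\alpha_i(x)-r_i|\ge t\}$, and suppose that this set is nonempty. By Proposition 2.4, its geodesic distance from $\theta$ is w.o.p. at least $t-\eta$. For large $d$, this gives $w(A_i(t))\le\cos t+2\eta$, and hence
$$1-w(A_i(t))^2\ge\sin^2t-4\eta.$$

Now suppose that $x$ violates (4.1). Round each $|\alpha_i(U_ix)-r_i|$ down to a multiple $t_i$ of $\eta$. Then $U_ix\in A_i(t_i)$ for all $i$, and
$$\sum_i\big(1-w(A_i(t_i))^2\big)\ge1+\varepsilon-5N\eta=1+\varepsilon/2.$$
The number of possible tuples $(t_1,\dots,t_N)$ is bounded in terms of $N$ and $\varepsilon$, and Lemma 3.2 excludes each of them w.o.p. $\square$

**COROLLARY 4.2.** *Let $f\in\mathcal F_0$, let $\varepsilon>0$, and set $g:=\mathcal R_Nf$. Then w.o.p. $|\alpha_g-r_f|\le\tau_N+\varepsilon$ on $S$.*

*Proof.* Set $r:=r_f$. The function
$$p\mapsto\sin^2(\arcsin\sqrt p-r)=p\cos^2r+(1-p)\sin^2r-\sqrt{p(1-p)}\,\sin2r$$
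is convex on $[0,1]$. For any fixed $\eta>0$, equation (2.1), Jensen's inequality, and Theorem 4.1 thus give $\sin^2(\alpha_g-r)\le(1+\eta)/N$ on $S$ w.o.p. Since $|\alpha_g-r|\le\pi/2$, it remains to take $\eta$ small. $\square$

**THEOREM 4.3** (renorming). *Let $N\ge3$ and $\varepsilon>0$. Let $f$ be homogeneous and balanced; for instance, $f$ may be associated with a suitable multiple of any given norm. Then w.o.p.*
$$(\kappa_N+\varepsilon)^{-1}q\le\mathcal R_Nf\le(\kappa_N+\varepsilon)\,q,$$
*and in particular $D(\mathcal R_Nf)\le\kappa_N+\varepsilon$.*

*Proof.* We have $r_f=\pi/4>\tau_N$ and $\sin2\tau_N=2\sqrt{N-1}/N$. Therefore
$$\cot^2(\tfrac\pi4-\tau_N)=\tan^2(\tfrac\pi4+\tau_N)=\frac{1+\sin2\tau_N}{1-\sin2\tau_N}=\kappa_N.$$
Now combine Corollary 4.2 with Proposition 2.5. $\square$

**COROLLARY 4.4** (three rotations suffice). *There is an absolute constant $C$ with the following property. For every $d$ and every $f$ associated with a norm on $\mathbb R^d$, there exist $s>0$ and rotations $U_1,U_2,U_3$ such that*
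$$D\big(\mathcal P(sf\circ U_1,sf\circ U_2,sf\circ U_3)\big)\le C.$$
*For all sufficiently large $d$, the bound holds with $34$ in place of $C$.*

*Proof.* Since $\kappa_3<34$, Theorem 4.3 settles all $d$ above an absolute threshold. It remains to give a bound depending only on $d$.

By John's theorem [2], there are orthonormal coordinates and $0<a_1\le\dots\le a_d$ such that $h\le f\le dh$, where $h(x)=\frac12\sum_ja_jx_j^2$. Rescale so that $a_{\lceil d/2\rceil}=1$. Then
$$\sum_j\frac{x_j^2}{1+da_j}\le\sin^2\alpha_f(x)\le\sum_j\frac{x_j^2}{1+a_j}.$$
Let $U_1=U_2=\mathrm{Id}$, let $U_3$ reverse the order of the coordinates, and call the resulting average $g$. For each $j$, the smaller of $a_j$ and $a_{d+1-j}$ is at most $1$ and the larger is at least $1$. So (2.1) yields $\frac1{3(1+d)}\le\sin^2\alpha_g\le\frac56$, and (2.2) gives $D(g)\le\sqrt{5(3d+2)}$. $\square$

## 5. Cones and Sharpness.

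In [4, Examples 4.6 and 4.9], a formula for the proximal average of two complementary subspaces is shown to persist for polar cones. Something similar happens here: cones realize every configuration of angles that Theorem 4.1 allows, just as subspaces do.

**THEOREM 5.1** (cones are extremal). *Let $\varepsilon>0$. Let $f_i=\iota_{K_i}$, where $K_1,\dots,K_N$ are nonempty closed convex cones with $\varepsilon\le\delta_{f_i}\le1-\varepsilon$. Set*
$$\Omega:=\Big\{\beta\in[0,\pi/2]^N\ \Big|\ \sum_i\sin^2(\beta_i-r_{f_i})\le1\Big\}.$$
*Then w.o.p., for every $\beta\in\Omega$, there is $x\in S$ such that $|\alpha_{f_i}(U_ix)-\beta_i|\le\varepsilon$ for all $i$.*

*Proof.* See Appendix B. $\square$

**COROLLARY 5.2.** *Let $\varepsilon>0$, let $f$ be the indicator function of a nonempty closed convex cone with $\varepsilon\le\delta_f\le1-\varepsilon$, and set $g:=\mathcal R_Nf$. Then w.o.p.*
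$$\big|\max\alpha_g-\min\{r_f+\tau_N,\tfrac\pi2\}\big|\le\varepsilon\quad\text{and}\quad\big|\min\alpha_g-\max\{r_f-\tau_N,0\}\big|\le\varepsilon.$$

*Proof.* Corollary 4.2 bounds $\max\alpha_g$ from above and $\min\alpha_g$ from below. For the other two bounds, apply Theorem 5.1 with all $\beta_i$ equal, and use (2.1). $\square$

**REMARK 5.3.** For subspaces, Corollary 5.2 describes the extreme eigenvalues of a sum of independent random projectors, and it follows from the strong asymptotic freeness theorem of Collins and Male [7]. For general cones, the corner $(\frac\pi2,\dots,\frac\pi2)$ belongs to $\Omega$ exactly when $\sum_i(1-\delta_{f_i})\le1$. This is the threshold at which randomly rotated cones share a ray [1, 14].

We next exhibit a norm for which no rescaling improves on $\kappa_N$.

**THEOREM 5.4** (sharpness). *Let $N\ge3$, let $\varepsilon>0$, and set $f(x):=\frac12\sum_{j=1}^d2^jx_j^2$. Then w.o.p.*
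$$(\forall s>0)\quad D\big(\mathcal R_N(sf)\big)\ge\kappa_N-\varepsilon.$$

*Proof.* After the coordinates are reversed, $(sf)^*$ becomes $s'f$ with $ss'=2^{-d-1}$. Conjugation preserves distortion and commutes with the proximal average, so it suffices to treat $s\ge2^{-(d+1)/2}$.

Set $g:=\mathcal R_N(sf)$ and $p_j:=1/(1+2^js)$, so that $\sin^2\alpha_{sf}(x)=\sum_jp_jx_j^2$. Let $k$ be the number of indices $j$ with $2^js\le1$. Then $k\le(d+1)/2$.

*Case 1: $k\le d/(2N)$.* Set $l:=\lceil d/N\rceil$. Since $N(l-1)<d$, there is $x\in S$ such that the first $l-1$ coordinates of every $U_ix$ vanish. Hence $\min\sin^2\alpha_g\le p_l$. On the other hand, (2.1) gives $\max\sin^2\alpha_g\ge p_{k+1}/N$. Using (2.2) and $2^{k+1}s>1$, we get
$$D(g)^2\ge\frac{p_{k+1}}{Np_l}\ge\frac{2^{l-k-2}}N,$$
which exceeds $\kappa_N^2$ for large $d$.

*Case 2: $k>d/(2N)$.* Let $Y_j$ be the span of the first $j$ coordinate vectors, and set $n:=\lceil\sqrt d\,\rceil$. On $S$,
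$$\|P_{Y_{k-n}}x\|^2-2^{-n}\le\sin^2\alpha_{sf}(x)\le\|P_{Y_{k+n}}x\|^2+2^{-n}.$$
By a union bound, Corollary 5.2 holds w.o.p. for all $Y_j$ with $1/(4N)\le j/d\le3/4$ at once. Fix a small $\eta>0$ and set $r:=\arcsin\sqrt{k/d}$. Since $r+\tau_N<\pi/2$ for large $d$, we conclude that w.o.p., for all $s$ in this case,
$$\max\alpha_g\ge r+\tau_N-\eta\quad\text{and}\quad\min\alpha_g\le\max\{r-\tau_N,0\}+\eta.$$
If $r<\tau_N$, then $D(g)\ge\tan(\tau_N-\eta)/\tan\eta$. If $r\ge\tau_N$, then, with $t:=\tau_N-\eta$,
$$D(g)\ge\frac{\tan(r+t)}{\tan(r-t)}=\frac{\sin2r+\sin2t}{\sin2r-\sin2t}\ge\frac{1+\sin2t}{1-\sin2t}.\tag{5.1}$$
Both bounds exceed $\kappa_N-\varepsilon$ when $\eta$ is small. $\square$

**REMARK 5.5.** Theorem 5.4 concerns random rotations. We do not determine the best constant for $N\ge3$ rotations tailored to the norm.

## 6. Two Rotations Are Not Enough.

For an ellipsoidal norm, the proof of Corollary 4.4 gives an absolute bound with only two distinct rotations. An obstruction to two rotations must therefore come from a different kind of norm. We use the theorem of Garnaev and Gluskin [9]: there is an absolute $c_0>0$ such that, for $1\le m<k$, every subspace of $\mathbb R^k$ of codimension $m$ contains a vector $z\ne0$ with
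$$\|z\|\ge c_0\min\Big\{1,\sqrt{\ln(ek/m)/m}\Big\}\,\|z\|_1.\tag{6.1}$$

**THEOREM 6.1.** *There is an absolute constant $c>0$ such that every $\mathbb R^d$ carries a norm whose associated function $f$ has the following property. For all $s>0$, all $\lambda\in[0,1]$, and all rotations $U_1,U_2$, the proximal average $g$ of $sf\circ U_1$ and $sf\circ U_2$ with weights $1-\lambda$ and $\lambda$ satisfies $D(g)\ge c\sqrt{\ln d}$.*

*Proof.* Since $D\ge1$, we may assume that $d$ is large. Choose an integer $m\in[\sqrt d,\sqrt d+2]$ with $d+m$ even, and set $k:=(d+m)/2$. Write $X=Y\oplus Z$, where $Y=\mathbb R^{k-m}$ and $Z=\mathbb R^k$, and define
$$f(y,z):=\tfrac12\|y\|^2+\tfrac12\|z\|_1^2,\quad\text{so that}\quad f^*(y,z)=\tfrac12\|y\|^2+\tfrac12\|z\|_\infty^2.$$
We may assume that $U_1=\mathrm{Id}$, and we write $U:=U_2$. Suppose that $aq\le g\le bq$.

First we bound $a$. Either $P_Z$ fails to be injective on $U^{-1}Y$, or it maps $U^{-1}Y$ onto a subspace of codimension $m$ in $Z$. In the second case we apply (6.1). In both cases there is a unit vector $x\in U^{-1}Y$ with $\|P_Zx\|_1^2\le C_1m/\ln d$, where $C_1$ is absolute. Since $f(Ux)=\frac12$, Fact 2.2 gives
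$$a\le2g(x)\le s\,(1+C_1m/\ln d)\le(1+C_1)\,sm/\ln d.$$

Next we bound $b$. The subspace $Z\cap U^{-1}Z$ has dimension at least $2k-d=m$. Let $v$ be a vertex of the polytope
$$\{v\in Z\cap U^{-1}Z\mid\|v\|_\infty\le1\text{ and }\|Uv\|_\infty\le1\}.$$
At least $m$ of the coordinates of $v$ and $Uv$, taken together, equal $\pm1$. Hence $2\|v\|^2\ge m$. Fact 2.2, applied to the conjugates, gives
$$\frac m{4b}\le\frac{q(v)}b\le g^*(v)\le\frac{(1-\lambda)f^*(v)+\lambda f^*(Uv)}s\le\frac1{2s}.$$
Thus $b\ge sm/2$, and therefore $b/a\ge(\ln d)/(2+2C_1)$. $\square$

## 7. Examples.

In these examples, $N\ge3$ and $\varepsilon>0$ are fixed, and $U_1,\dots,U_N$ are independent random rotations. The first one exhibits a phase transition.

**EXAMPLE 7.1** (unbalanced cones). *For each $d$, let $f_d$ be the indicator function of a nonempty closed convex cone in $\mathbb R^d$, and suppose that $\delta_{f_d}\to\delta\in\,]0,1[$. If $1/N<\delta<1-1/N$, then*
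$$D(\mathcal R_Nf_d)\to\frac{N\sqrt{\delta(1-\delta)}+\sqrt{N-1}}{N\sqrt{\delta(1-\delta)}-\sqrt{N-1}}$$
*in probability. Otherwise $D(\mathcal R_Nf_d)\to+\infty$ in probability.*

*Proof.* Combine Corollary 5.2, formula (2.2), and the identity in (5.1). $\square$

**EXAMPLE 7.2** (orthants). *Let $b$ be the least constant such that every $x\in X$ is the barycenter of points $x_1,\dots,x_N$ with $U_ix_i\in\mathbb R^d_+$ and $\frac1N\sum_i\|x_i-x\|^2\le b\|x\|^2$. Then $|b-\kappa_N|\le\varepsilon$ w.o.p.*

*Proof.* The indicator function $f$ of $\mathbb R^d_+$ is balanced. The conjugate of the sum in Fact 2.2 is an exact infimal convolution, so $2\,\mathcal R_Nf(x)$ is the minimum of $\frac1N\sum_i\|x_i-x\|^2$ over all such representations of $x$. Apply Corollary 5.2 and Proposition 2.5. $\square$

**EXAMPLE 7.3** (unit balls). *Let $B$ be the unit ball of a norm whose associated function $f$ is balanced. Then w.o.p. $\bigcap_iU_i^{-1}B$ has circumradius at most $(\kappa_N+\varepsilon)^{1/2}$, and the convex hull of $\bigcup_iU_i^{-1}B$ has inradius at least $(\kappa_N+\varepsilon)^{-1/2}$.*

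*Proof.* By Fact 2.2, $\mathcal R_Nf\le\frac12$ on the intersection, so Theorem 4.3 gives the first claim. The same argument for $f^*$ and the polar bodies gives the second. $\square$

## Appendix A. Proof of Lemma 3.2.

We rely on Gordon's Gaussian min-max theorem [11, 12]; see also [20].

**FACT A.1.** *Let $T\subseteq\mathbb R^n\times\mathbb R^k$ be compact and let $\psi\colon T\to\mathbb R$ be continuous. Let $G\in\mathbb R^{k\times n}$, $\xi\in\mathbb R^n$, and $\chi\in\mathbb R^k$ have independent standard normal entries. Then*
$$\mathbb P\big(\exists(x,z)\in T:\|Gx-z\|\le\psi(x,z)\big)\le2\,\mathbb P\big(\exists(x,z)\in T:\big\|\|x\|\chi-z\big\|\le\langle\xi,x\rangle+\psi(x,z)\big).$$

This is Gordon's comparison of $\langle u,Gx\rangle+\gamma\|x\|$ with $\|x\|\langle u,\chi\rangle-\langle\xi,x\rangle$, where $\|u\|=1$ and $\gamma$ is an independent standard normal variable. The covariances differ by $(\|x\|\|x'\|-\langle x,x'\rangle)(1-\langle u,u'\rangle)\ge0$, which vanishes when $x=x'$. The variable $z$ enters only through the thresholds $\langle u,z\rangle+\psi(x,z)$, and the factor $2$ comes from restricting to $\gamma\le0$.

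Writing a random matrix with orthonormal rows as $(GG^T)^{-1/2}G$ in order to apply Gordon's theorem goes back at least to Thrampoulidis and Hassibi [19]. We do this for thin blocks of rows, one block at a time. Fix $\eta\in\,]0,1/8[$ with $12N\eta<\varepsilon$.

*Step 1: a thin block.* Suppose that $k\le\eta^2n/4$. Let $V$ be a uniformly distributed $k\times n$ matrix with orthonormal rows, and let $\theta\in\mathbb R^n$ and $\zeta\in\mathbb R^k$ be independent random unit vectors. We claim that for compact $T\subseteq\mathbb R^n\times\mathbb R^k$,
$$\begin{aligned}&\mathbb P\big(\exists(x,z)\in T:Vx=z\big)\\&\qquad\le2\,\mathbb P\big(\exists(x,z)\in T:\langle\theta,x\rangle^2+\langle\zeta,z\rangle^2\ge(1-4\eta)\|z\|^2\big)+4e^{-\eta^2n/8}.\end{aligned}\tag{A.1}$$

Realize $V$ as $(GG^T)^{-1/2}G$. Except with probability $2e^{-\eta^2n/8}$, all singular values of $G$ lie between $(1-\eta)\sqrt n$ and $(1+\eta)\sqrt n$ [8, Theorem II.13]. In that case $Vx=z$ implies $\|Gx-\sqrt nz\|\le\eta\sqrt n\|z\|$. At the cost of a factor $2$, Fact A.1 replaces this inequality by
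$$\big\|\|x\|\chi-\sqrt nz\big\|\le\langle\xi,x\rangle+\eta\sqrt n\|z\|.$$

Set $\theta:=\xi/\|\xi\|$ and $\zeta:=\chi/\|\chi\|$, and let $\rho\le\|z\|$ be the distance from $z$ to $\mathbb R\zeta$. Except with probability $e^{-\eta^2n/2}$, we have $\|\xi\|\le(1+\eta)\sqrt n$. The last display then gives $\rho\le(1+\eta)|\langle\theta,x\rangle|+\eta\|z\|$, and so $|\langle\theta,x\rangle|\ge\rho-2\eta\|z\|$. Hence $\langle\theta,x\rangle^2\ge\rho^2-4\eta\|z\|^2$. Since $\rho^2=\|z\|^2-\langle\zeta,z\rangle^2$, this proves (A.1).

*Step 2: one rotation.* For large $d$, set $k:=\lfloor\eta^3d/4\rfloor$ and $m:=\lfloor(1-\eta)d/k\rfloor$. Then $m$ is bounded in terms of $\eta$, and $\eta d\le d-mk\le2\eta d$. Let $U$ be a random rotation, and let $E$ and $F$ be independent random $m$-dimensional subspaces. We claim that for compact $T\subseteq S\times S$,
$$\begin{aligned}&\mathbb P\big(\exists(x,z)\in T:Ux=z\big)\\&\qquad\le2^{m+1}\,\mathbb P\big(\exists(x,z)\in T:\|P_Ex\|^2+\|P_Fz\|^2\ge1-8\eta\big)+2^{m+3}e^{-\eta^3d/8}.\end{aligned}\tag{A.2}$$

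Take coordinates for $z$ with respect to a random orthonormal basis independent of $U$. Split them into $m$ blocks $z_1,\dots,z_m$ of length $k$ and a remainder $z'$. Set $T':=\{(x,z)\in T\mid\|z'\|^2\le4\eta\}$. For a fixed $U$ and a fixed solution $(x,z)\in T$, the mean of $\|z'\|^2$ is at most $2\eta$. By Markov's inequality, this solution lies in $T'$ with probability at least $\frac12$. So replacing $T$ by $T'$ costs a factor $2$.

Now condition on the basis. The matrix of $U$ is still Haar distributed. Let $V_1,\dots,V_m$ be its corresponding blocks of rows, and let $\theta_i$ be the first row of $V_i$. Let $\zeta_1,\dots,\zeta_m\in\mathbb R^k$ be further independent random unit vectors. For $0\le j\le m$, let $\pi_j$ be the probability that some $(x,z)\in T'$ satisfies
$$V_ix=z_i\quad(i\le j)\qquad\text{and}\qquad\langle\theta_i,x\rangle^2+\langle\zeta_i,z_i\rangle^2\ge(1-4\eta)\|z_i\|^2\quad(i>j).$$

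To compare $\pi_j$ with $\pi_{j-1}$, condition on $V_i$ for $i<j$ and on $\theta_i,\zeta_i$ for $i>j$. Let $L$ be the orthogonal complement of the rows of $U$ thus revealed; then $\dim L\ge\eta d$. The rows of $V_j$ form a uniformly distributed orthonormal system in $L$, and $\theta_j$ is a random unit vector of $L$. The constraints with $i\ne j$ cut out a fixed compact subset of $T'$. Applying (A.1) to its image under $(x,z)\mapsto(P_Lx,z_j)$, we obtain
$$\pi_j\le2\pi_{j-1}+4e^{-\eta^3d/8}.$$
Thus $\pi_m\le2^m\pi_0+2^{m+2}e^{-\eta^3d/8}$, and $\pi_m$ bounds the probability of a solution in $T'$.

Let $E$ be the span of the $\theta_i$, and let $F$ be the span of the $\zeta_i$, each placed in its own block. Summing the inequalities that define $\pi_0$ gives $\|P_Ex\|^2+\|P_Fz\|^2\ge(1-4\eta)^2\ge1-8\eta$. After averaging over the basis, $E$ and $F$ are independent random subspaces. This proves (A.2).

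*Step 3: all rotations.* Apply (A.2) to $U_1,\dots,U_N$ in turn, each time conditioning on all other random objects. At stage $i$, let $T$ consist of the pairs $(x,z)$ with $z\in A_i$ and with $x\in S$ satisfying the other $N-1$ current constraints. Up to a bounded factor and an exponentially small error, the probability in question is then at most the probability that some $x\in S$ satisfies
$$\|P_{E_i}x\|^2+\max_{z\in A_i}\|P_{F_i}z\|^2\ge1-8\eta\quad\text{for all }i,\tag{A.3}$$
where all $E_i$ and $F_i$ are independent random $m$-dimensional subspaces.

Fact 3.1.(i), applied to the support function of $A_i$, shows that w.o.p. $\max_{z\in A_i}\|P_{F_i}z\|\le w(A_i)+\eta$. Fact 3.1.(ii) shows that w.o.p. $\sum_i\|P_{E_i}x\|^2\le1+\eta$ on $S$. On these events, (A.3) implies
$$\sum_i\big(1-w(A_i)^2\big)\le1+\eta+11N\eta<1+\varepsilon,$$
contrary to the hypothesis. Lemma 3.2 is proved.

## Appendix B. Proof of Theorem 5.1.

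We construct the point $x$ by an iteration of message passing type. It is analyzed by revealing the rotations only as they are needed, a device due to Bolthausen [5] for Gaussian matrices and used for Haar matrices in [18].

Write $\delta_i:=\delta_{f_i}$, $r_i:=r_{f_i}$, and $P_i:=P_{K_i}$. Pass to a net of $\Omega$ of bounded cardinality, and move its points slightly toward $(r_1,\dots,r_N)$. It then suffices to approximate, within $\varepsilon/2$, a single $\beta\in\Omega$ for which the numbers $t_i:=\beta_i-r_i$ satisfy
$$\sigma^2:=1-\sum_i\sin^2t_i\ge\sigma_0^2,$$
where $\sigma\ge\sigma_0$ and $\sigma_0\in\,]0,1[$ depends only on $N$ and $\varepsilon$. Note that $\cos t_i\ge\sigma_0$. In this appendix, $o(1)$ denotes a random quantity whose size is w.o.p. at most $\eta$, for each fixed $\eta>0$.

*Step 1: centered projectors.* The mappings
$$R_i:=\frac{P_i-\delta_i\,\mathrm{Id}}{\sqrt{\delta_i(1-\delta_i)}}$$
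are positively homogeneous, with Lipschitz constants bounded in terms of $\varepsilon$. Let $(\theta,\theta')$ be a random orthonormal pair. Concentration gives $\langle\theta,P_i\theta\rangle=\|P_i\theta\|^2=\delta_i+o(1)$, and conditioning on $\theta$ gives $\langle\theta',P_i\theta\rangle=o(1)$.

Now let $\Theta$ be a random subspace of bounded dimension. By a net argument, $\langle v',P_iv\rangle=\delta_i\langle v',v\rangle+o(1)$ uniformly for bounded $v,v'\in\Theta$. We also have $\|P_iv-P_iv'\|^2\le\langle v-v',P_iv-P_iv'\rangle$, with equality when $v'=0$. Expanding squares, we obtain, uniformly for bounded $v,v'\in\Theta$,
$$P_\Theta R_iv=o(1),\qquad\|R_iv\|^2=\|v\|^2+o(1),\qquad\|R_iv-R_iv'\|^2\le\|v-v'\|^2+o(1).\tag{B.1}$$
These relations persist when $v$ and $v'$ are within $o(1)$ of $\Theta$.

*Step 2: the iteration.* Fix $b\in S$ and an integer $n_0$, to be chosen in terms of $N$ and $\varepsilon$. Start from $w_i^0:=0$, and for $0\le n\le n_0$ set
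$$x^n:=\sigma b+\sum_j(\sin t_j)w_j^n,\qquad y_i^n:=\frac{x^n-(\sin t_i)w_i^n}{\cos t_i},\qquad w_i^{n+1}:=U_i^TR_i(U_iy_i^n).$$
All these vectors are bounded independently of $d$.

We claim that the rotations can be realized together with independent random unit vectors $\theta_i^n,\zeta_i^n$ ($1\le i\le N$, $0\le n\le n_0$) so that
$$\operatorname{dist}(U_iy_i^n,\Theta_i)=o(1)\quad\text{and}\quad\operatorname{dist}(w_i^{n+1},Z_i)=o(1),\tag{B.2}$$
where $\Theta_i:=\operatorname{span}_n\theta_i^n$ and $Z_i:=\operatorname{span}_n\zeta_i^n$.

At each moment, $U_i$ has been revealed on a subspace $H_i$ of bounded dimension, initially $\{0\}$. Given the past, the $U_i$ are independent and uniformly distributed among the rotations with the revealed values.

To evaluate $U_iy_i^n$ when $y_i^n\notin H_i$, adjoin to $H_i$ the normalized component $e$ of $y_i^n$ orthogonal to $H_i$. Realize $U_ie$ as the normalized projection of the fresh vector $\theta_i^n$ onto the orthogonal complement of the images revealed earlier. Then $U_ie=\theta_i^n+o(1)$. Call $e$ a *forward* vector.

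In the same way, evaluating $U_i^T$ adjoins to $H_i$ at most one unit vector $e=\zeta_i^n+o(1)$, which we call a *backward* vector. The forward and backward vectors form an orthonormal basis of $H_i$.

Suppose that each $w_j^n$ is within $o(1)$ of $Z_j$, as is the case for $n=0$. Then $y_i^n$ is within $o(1)$ of $\mathbb Rb+\sum_{j\ne i}Z_j$. By Fact 3.1, the spaces $\mathbb Rb,Z_1,\dots,Z_N$ are pairwise orthogonal up to $o(1)$. So the coefficients of $y_i^n$ along the backward vectors of $H_i$ are $o(1)$, which proves the first half of (B.2).

By (B.1) with $\Theta=\Theta_i$, we then have $\langle w_i^{n+1},e\rangle=\langle R_i(U_iy_i^n),U_ie\rangle=o(1)$ for every forward vector $e$. This proves the second half, and (B.2) follows by induction.

*Step 3: convergence.* Set
$$a_n:=\max_i\big|1-\|w_i^n\|^2\big|\quad\text{and}\quad\Delta_n:=\max_i\|w_i^{n+1}-w_i^n\|^2.$$
By (B.1), (B.2), and near-orthogonality,
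$$\|w_i^{n+1}\|^2=\|y_i^n\|^2+o(1)=\frac{\sigma^2+\sum_{j\ne i}\sin^2t_j\,\|w_j^n\|^2}{\cos^2t_i}+o(1)$$
and, for $n\ge1$,
$$\|w_i^{n+1}-w_i^n\|^2\le\frac{\sum_{j\ne i}\sin^2t_j\,\|w_j^n-w_j^{n-1}\|^2}{\cos^2t_i}+o(1).$$
Since $\cos^2t_i=\sigma^2+\sum_{j\ne i}\sin^2t_j$, we deduce that
$$a_{n+1}\le(1-\sigma^2)a_n+o(1)\quad\text{and}\quad\Delta_n\le(1-\sigma^2)\Delta_{n-1}+o(1).$$
Moreover, $a_0=1$ and $\Delta_0\le1+o(1)$. Take $n=n_0$ and set $\gamma:=(1-\sigma_0^2)^{n_0/2}$. Then $\|w_i^{n+1}-w_i^n\|$, $\big|\|y_i^n\|-1\big|$, and $\big|\|x^n\|-1\big|$ are all at most $\gamma+o(1)$.

*Step 4: the angles.* Set $v:=U_iy_i^n$. The vector $U_ix^n=(\cos t_i)v+(\sin t_i)U_iw_i^n$ is within $\gamma+o(1)$ of
$$(\cos t_i)v+(\sin t_i)R_iv=\frac{\sin\beta_i}{\sin r_i}\,P_iv+\frac{\cos\beta_i}{\cos r_i}\,(v-P_iv).$$
Both coefficients on the right are nonnegative. By Fact 2.1, the projection of this vector onto $K_i$ is its first summand, whose norm is $\|v\|\sin\beta_i+o(1)$. For $x:=x^n/\|x^n\|$, we therefore have
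$$\big|\sin\alpha_{f_i}(U_ix)-\sin\beta_i\big|=\big|\|P_iU_ix\|-\sin\beta_i\big|\le3\gamma+o(1)$$
for all $i$. Since $\arcsin$ is uniformly continuous, Theorem 5.1 follows on choosing $n_0$ large.
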